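# Divergent finite size corrections to spin glasses on Erdős–Rényi random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that replica symmetry breaking rules out an $O(1/N)$ correction to the free energy density in a class of disordered Ising systems on sparse Erdős–Rényi graphs and hypergraphs. The class contains $K$-spin models with symmetric or antiferromagnetic couplings and $K$-SAT, for even $K$, and the independent set problem. The couplings must have all exponential moments, and the fields may be any integrable i.i.d. variables. Whenever the replica symmetric bound is not exact, at positive or zero temperature, the average free energy density exceeds its limit by at least $c\log N/N$ for large $N$. For $K$-spin models in zero field this happens wherever the free energy differs from the paramagnetic one. In particular, for every $z>1$ the expected maximum cut of $\mathbb G(N,z/N)$ lies at least $c\log N$ below its linear asymptote. The proof combines the Mézard–Parisi formula with a logarithmic improvement of the interpolation bound.

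## I. Introduction

Finite size corrections to diluted disordered systems have a simple description in the replica symmetric (RS) phase. Ferrari, Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1] used replicas and the cavity method to derive
$$f(\beta,N)=f_0(\beta)+\frac{f_1(\beta)}{N}+o\Big(\frac1N\Big),\tag{1}$$
where $f_1$ is a sum over the loops of the graph. They conjectured that in a glassy phase this expansion breaks down and the correction is much larger than $1/N$. If so, the order of the correction tells us about the nature of the phase.

A proof meets two obstacles:

- The effect is much smaller than the sample-to-sample fluctuations. These are typically of order $N^{-1/2}$ in the density, in every phase.
- The order parameter is a hierarchy of distributions that is not known explicitly. A general argument cannot assume a given number of breaking steps or a nondegenerate Hessian.

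We prove the conjecture for the models defined in Section II, which satisfy the usual convexity condition of the interpolation method. If the RS free energy is not exact, then $f(\beta,N)-f_0(\beta)\ge c\log N/N$ for large $N$. The constant depends on the temperature and on the field only through the error of the RS formula, so ground states are covered too. In these models, eq. (1) can therefore hold only where the RS formula is exact.

The idea is the following. Interpolation couples the system to a hierarchical reservoir, and we follow the logarithmic weight $y$ of the selected reservoir state. When replica symmetry is broken, one more interaction in the reservoir shifts $y$. One more interaction in the system is almost invisible, because the number of interactions is Poisson. Yet the two operations have nearly the same effect when the interpolation remainder is small. Hence a small remainder forces $y$ to be spread out. We confine $y$ with a weak potential and release it slowly. After $s$ steps, either $y$ is localized and the remainder is at least of order $1/s$, or $y$ feels the potential and the release gains as much. Summing over $s$ gives the logarithm.

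In zero field, the RS correction was computed in [2] and the high temperature phase was treated rigorously in [3]. Fluctuations of the ferromagnet are studied in [4]. Logarithmic corrections are known in the random energy model [5] and were studied with replicas in [6]. They were proved for the independence number of random regular graphs of large degree in [7], through an explicit one-step solution. These examples suggest that $\log N$ is the best order that a general theorem can give. For pair interactions, numerics and heuristics suggest a larger, power law correction [8, 9, 10], and [10] relates it to the locking of overlaps in coupled systems. Quantitative results for the fully connected model are in [11]. To our knowledge, divergence of the correction throughout a glassy phase had not been proved for any Erdős–Rényi model.

We use the interpolation method [12, 13, 14] and the invariance of Ruelle cascades [15]. We also use the Mézard–Parisi formula [16], recently proved in [17] (see also [18]). The invisibility of one interaction is a form of stochastic stability [19]. The new ingredients are the confinement of the cascade and the inequality that bounds the remainder from below.

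Section II defines the models and states the results. Section III constructs a suitable trial hierarchy, and Section IV proves the logarithmic bound. Section V treats zero field. Two technical lemmas are proved in the appendices.

## II. The model

Fix an even integer $K\ge2$ and a mean connectivity $z>0$, and put $\alpha=z/K$. A *clause* is a random function $W\chi$ of $K$ Ising spins. The weight $W\ge0$ satisfies $\mathbb Ee^{tW}<\infty$ for every $t$. The function $\chi$, with values in $\{0,1\}$, is of one of two types:

- **(I)** $\chi=\frac12(1+\varepsilon\sigma_1\cdots\sigma_K)$, where $\varepsilon$ is a random sign with $\mathbb E[\varepsilon\,|\,W]\ge0$;
- **(II)** $\chi=2^{-K}(1+\varepsilon_1\sigma_1)\cdots(1+\varepsilon_K\sigma_K)$, where the signs are i.i.d. and independent of $W$.

The Hamiltonian is
$$\mathcal H(\sigma)=\sum_{a=1}^{M}W_a\,\chi_a(\sigma_{i(a,1)},\dots,\sigma_{i(a,K)})-\sum_{i=1}^Nh_i\sigma_i .$$
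Here $M$ is Poisson with mean $\alpha N$, the clauses are i.i.d., and the indices are uniform. The fields are i.i.d. with $\mathbb E|h|<\infty$. All these variables are independent.

Type (I) with $W=2|J|$ and $\varepsilon=-\operatorname{sgn}J$ is the interaction $-J\sigma_1\cdots\sigma_K$ plus the constant $|J|$. It includes symmetric couplings, the antiferromagnet and Max-Cut. Type (II) includes $K$-SAT. With $K=2$, $\varepsilon_1=\varepsilon_2=1$, $W=2$ and $h=1/2$, its ground states are the maximum independent sets.

For $K=2$, the Poisson multigraph can be coupled to $\mathbb G(N,z/N)$ so that they differ in $O(1)$ edges on average. All our results therefore hold for $\mathbb G(N,z/N)$ as well.

Set
$$F_N(\beta)=\frac1\beta\,\mathbb E\log\Big(2^{-N}\sum_\sigma e^{-\beta\mathcal H(\sigma)}\Big),\qquad F_N(\infty)=-\mathbb E\min_\sigma\mathcal H(\sigma),\qquad p=\lim_N\frac{F_N}{N}.$$
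The quantity we study is
$$\Delta_N=Np-F_N=N\,[f(\beta,N)-f_0(\beta)].$$

### A. Trial schemes

Let $\beta<\infty$. A *scheme* $\pi$ consists of exponents $0=\mu_0<\mu_1\le\dots\le\mu_r=\beta$ and a measurable map $S:[0,1]^{r+1}\to\{\pm1\}$. A *cavity spin* is $S(\omega_0,\dots,\omega_r)$, where the $\omega_l$ are independent and uniform. Different cavity spins use independent $\omega$'s.

Let $V$ be a function of the quenched data and of finitely many cavity spins. Let $\mathcal F_l$ be generated by the quenched data and all the $\omega$'s of levels $0,\dots,l$. Define
$$V_r=V,\qquad V_{l-1}=\mu_l^{-1}\log\mathbb E\big[e^{\mu_lV_l}\,\big|\,\mathcal F_{l-1}\big].\tag{2}$$
Consecutive levels with equal exponents can be merged. With $d$ Poisson of mean $z$, the site and clause terms are
$$X=\frac1\beta\log\frac12\sum_{\sigma=\pm1}\exp\Big(\beta h\sigma-\beta\sum_{a=1}^dW_a\chi_a(\sigma,S_{a,2},\dots,S_{a,K})\Big),\qquad Y=-W\chi(S_1,\dots,S_K).$$
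The Mézard–Parisi functional is
$$\mathcal P(\pi)=\mathbb EX_0-(K-1)\alpha\,\mathbb EY_0 .$$
This is the usual functional with $r-1$ breaking steps and Parisi parameters $\mu_l/\beta$. The last level is the thermal average in the cavity field $x$ defined by $\mathbb P(S=\tau\,|\,\mathcal F_{r-1})\propto e^{\beta x\tau}$. We allow $x=\pm\infty$, as limits of finite fields.

We use the following known results:
$$F_N\le N\mathcal P(\pi)\ \text{ for all }N,\pi\quad[13,14],\qquad\qquad p\text{ exists and equals }\inf_\pi\mathcal P(\pi)\quad[17].\tag{3}$$
They hold for even $K$ and integrable disorder whenever $e^{-\beta W\chi}=A\,(1+Bf_1(\sigma_1)\cdots f_K(\sigma_K))$. Here $A>0$, the $f$'s are i.i.d. and independent of $B$, $|Bf_1\cdots f_K|<1$, and $\mathbb E(-B)^n\ge0$ for all $n$. Our models have this form, with $B=-\varepsilon\tanh(\beta W/2)$ in type (I) and $B=e^{-\beta W}-1$ in type (II). In particular $\Delta_N\ge0$.

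Let $p_{\rm RS}\ge p$ be the infimum of $\mathcal P$ over schemes with $r=1$. As $\beta\to\infty$, each normalized log-sum-exp becomes a maximum. So the RS functional converges uniformly in the law of $x$, and $F_N/N$ converges uniformly in $N$. We put $p_{\rm RS}(\infty)=\lim p_{\rm RS}(\beta)$, and we have $p(\infty)=\lim p(\beta)$.

### B. Results

**Theorem 1.** *For every $\delta>0$ there are $c,C>0$, depending only on $\delta$, $K$, $z$ and the law of $W$, with the following property. For every $\beta\in(0,\infty]$ and every integrable field law such that $p_{\rm RS}-p\ge\delta$,*
$$\boxed{\ \Delta_N\ \ge\ c\log N-C\qquad\text{for all }N.\ }$$

The second theorem concerns type (I) in zero field, written as $\mathcal H=-\sum_aJ_a\sigma_{i(a,1)}\cdots\sigma_{i(a,K)}$ with $\mathbb E[\operatorname{sgn}J\,|\,|J|]\le0$. Dropping the constants $|J_a|$ shifts $F_N/N$ and $\mathcal P$ by the same amount. The paramagnetic value is then $p_{\rm para}=\alpha\beta^{-1}\mathbb E\log\cosh\beta J$, or $\alpha\mathbb E|J|$ at $\beta=\infty$.

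**Theorem 2.** *In this zero field model, let $\beta\in(0,\infty]$. If $p\ne p_{\rm para}$, then $p<p_{\rm RS}$, and hence $\Delta_N\ge c\log N-C$ for some $c,C>0$. For $K=2$ this is the case whenever $z\,\mathbb E\tanh^2\beta J>1$, which at $\beta=\infty$ means $z\,\mathbb P(J\neq0)>1$.*

This threshold is sharp in the two main examples.

- For the Viana–Bray model with bounded symmetric couplings and $\beta<\infty$, one has $\Delta_N=O(1)$ when $z\,\mathbb E\tanh^2\beta J<1$ [3, Theorem 1].
- For Max-Cut, let $\gamma(z)=\lim_N N^{-1}\mathbb E\operatorname{MaxCut}\mathbb G(N,z/N)$. Theorem 2 gives $\mathbb E\operatorname{MaxCut}\le\gamma(z)N-c\log N+C$ for every $z>1$. For $z<1$ the expected number of cycles is bounded, so $\mathbb E\operatorname{MaxCut}=zN/2+O(1)$.

The case $\beta=\infty$ of Theorem 1 follows from the finite case, applied with $\delta/2$, by letting $\beta\to\infty$ at fixed $N$. Since $\Delta_N\geq 0$, we may also assume that $N$ is large. In Sections III and IV, $\beta$ is finite, and $c,C$ denote positive constants with the dependence allowed in Theorem 1.

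## III. Choosing the trial scheme

Suppose that, given the quenched data, $V$ takes values in an interval of length $b$. Then all the $V_l$ lie in that interval. We can take $b=W$ for $Y$ and $b=\sum_{a\le d}W_a$ for $X$. Both have all exponential moments.

Put $\ell_l=\mu_l(V_l-V_{l-1})$. Let $\mathbb Q$ be the measure obtained by multiplying the transition kernel of each level $l\geq1$ by $e^{\ell_l}$. Then $\mathbb E_{\mathbb Q}[\ell_l\,|\,\mathcal F_{l-1}]\ge0$. Since the exponents are nondecreasing, summation by parts gives
$$\Big|\sum_{j<l\le k}\ell_l\Big|\le\mu_kb .\tag{4}$$
For $V=Y$ we define the *drift* of the band of levels $j<l\le k$ by
$$\kappa_{jk}=\mathbb E_{\mathbb Q}(Y_k-Y_j)\ge0 .$$

### A. Distance from the RS value

A scheme can improve on the RS value only if some band of intermediate exponents has positive drift.

**Lemma 3.** *There is $C_0$, depending only on $K$, $z$ and $\mathbb EW^2$, such that for every scheme and all $0\le j\le k<r$,*
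$$p_{\rm RS}-\mathcal P(\pi)\le C_0\Big[\mu_j+\frac1{\mu_{k+1}}-\frac1\beta+\big(\kappa_{jk}\,\mathbb E\,We^{3\mu_kW}\big)^{1/2}\Big].$$

*Proof.* We first treat the levels above $k$. Write $m=\mu_{k+1}$ and $e^{V_k}=\|e^V\|$, where $\|\cdot\|$ is the iterated conditional power mean with exponents $\mu_r,\dots,\mu_{k+1}$. These exponents lie in $[m,\beta]$. By Minkowski's inequality and its reverse form, $\|\cdot\|^m$ is subadditive and $\|\cdot\|^\beta$ is superadditive on disjointly supported functions.

Let $V$ depend on $n$ cavity spins, and set $w_i(\tau)=\|1_{S_i=\tau}\|$. Split $e^V$ according to the values $\tau\in\{\pm1\}^n$ of the spins. By independence, the pieces have norms $e^{V(\tau)}\prod_iw_i(\tau_i)$. Comparing the $\ell^m$ and $\ell^\beta$ norms of these $2^n$ numbers gives
$$0\le V_k-\frac1\beta\log\sum_\tau e^{\beta V(\tau)}\prod_iw_i(\tau_i)^\beta\le n\Big(\frac1m-\frac1\beta\Big)\log2 .$$
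The case $V=0$, $n=1$ controls the normalization of $w_i^\beta$. Now compare with the RS scheme in which $\omega_0,\dots,\omega_k$ are quenched and each spin has law proportional to $w_i^\beta$. We obtain
$$\mathbb EX_k-(K-1)\alpha\,\mathbb EY_k\ge p_{\rm RS}-C_0\,(1/m-1/\beta).$$

Jensen's inequality gives $\mathbb EX_0\ge\mathbb EX_k$. For $j\geq1$, monotonicity in the exponents gives $Y_0\le\mu_j^{-1}\log\mathbb E[e^{\mu_jY_j}|\mathcal F_0]$. Hence $\mathbb EY_0\le\mathbb EY_j+\mu_j\mathbb EW^2/8$ by Hoeffding's lemma, and this is trivial for $j=0$.

It remains to bound $\mathbb E(Y_j-Y_k)$. For $l\le k$ we have $|\ell_l|\le t:=\mu_kW$. Conditionally on $\mathcal F_{l-1}$,
$$\mathbb E[-\ell_l]=\mathbb E[e^{\ell_l}-1-\ell_l]\le e^{2t}\,\mathbb E[\ell_le^{\ell_l}-e^{\ell_l}+1]=e^{2t}\,\mathbb E_{\mathbb Q}\ell_l .$$
By (4), $d\mathbb P/d\mathbb Q\le e^t$ on $\mathcal F_{l-1}$. Dividing by $\mu_l$ and summing, we get
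$$\mathbb E[Y_j-Y_k\,|\,W]\le\min\big(W,\ e^{3\mu_kW}\,\mathbb E_{\mathbb Q}[Y_k-Y_j\,|\,W]\big).$$
Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality. ∎

### B. Isolating a band

We also need the exponents of the band to be separated from the others. Write $T_l=1/\mu_l$. The next lemma, proved in Appendix A, shows that opening a gap costs only the cube of its width.

**Lemma 4.** *Let $0<\eta\le1$, and let $I\subset[1/\beta+\eta,\infty)$ be a closed interval of length $\eta$. For every scheme $\pi$ and integer $n\ge1$ there are an open interval $I'\subset I$ of length $\eta/n$ and a scheme $\pi'$, obtained by moving each $T_l\in I'$ to an endpoint of $I'$, such that*
$$\mathcal P(\pi')\le\mathcal P(\pi)+C_\eta n^{-3}.$$
*The constant $C_\eta$ depends only on $\eta$, $z$ and the law of $W$.*

**Proposition 5.** *If $p_{\rm RS}-p\ge\delta$ and $N\geq C$, there are a scheme with strictly increasing exponents and indices $0\le j<k<r$ such that*
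$$\mathcal P(\pi)\le p+\frac CN,\qquad\mu_k\le C,\qquad\kappa_{jk}\ge c,\qquad\min(\mu_{j+1}-\mu_j,\ \mu_{k+1}-\mu_k)\ge cN^{-1/3}.$$

*Proof.* Lemma 3 with $j=k=r-1$, together with (3), gives $\delta\le C_0\beta$. Fix $\eta\in(0,1)$ with $3C_0\eta\le\delta/4$ and $C_0/\delta+2\eta<1/\eta$. Then the intervals
$$I_1=[1/\beta+\eta,\ 1/\beta+2\eta],\qquad I_2=[1/\eta,\ 1/\eta+\eta]$$
are disjoint, and $I_1$ lies to the left of $I_2$.

By (3) there is a scheme with $\mathcal P\le p+1/N$. Apply Lemma 4 to both intervals with $n=\lceil N^{1/3}\rceil$, and merge levels with equal exponents. This gives the first bound.

Let $k$ be the number of levels whose $T_l$ lies to the right of the gap in $I_1$, and define $j$ in the same way for $I_2$. Then $k<r$ and
$$\mu_j\le\eta,\qquad\mu_k\le1/\eta,\qquad T_{k+1}-1/\beta\le2\eta .$$
Both gaps lie below $2/\eta$, which gives the last bound. For large $N$ we have $p_{\rm RS}-\mathcal P\ge\delta/2$, so Lemma 3 gives $\kappa_{jk}\ge c$. In particular $j<k$. ∎

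From now on we fix this scheme and write $\kappa=\kappa_{jk}$. No estimate will depend on the number $r$ of levels.

## IV. Bounding the free energy with a confined cascade

### A. The cascade

Consider the infinitely branching tree of depth $r$. Independently for each node of depth $l-1$, assign to its children, as *heights* $\zeta$, the points of a Poisson process of intensity $\mu_le^{-\mu_l\zeta}d\zeta$. For a leaf $v$, with ancestors $v|l$, put
$$U_v=\sum_{l=1}^r\zeta_{v|l},\qquad y_v=\sum_{l=j+1}^{k}\zeta_{v|l}.$$
A cavity spin becomes a function $S(v)$ of the leaf once we attach an independent uniform mark to every node, including the root. Each $V_l$ in (2) then becomes a function of the nodes of depth $l$. The following standard facts [15] are proved in Appendix B.

**Lemma 6.**

*(a) Add $V_l-V_{l-1}$ to the height of each node of depth $l$, for every $l$, and reorder the siblings. The new heights have the law of the original cascade. The marks used by $V$ are independent of the new heights, and are generated down the tree by the kernels of $\mathbb Q$. Any other i.i.d. marks carried by the nodes remain i.i.d. and independent. In particular,*
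$$\mathbb E\max_v(U_v+V(v))=\mathbb E\max_vU_v+\mathbb EV_0 .$$

*(b) Almost surely, only finitely many $U_v$ exceed any given value, and $\max_vU_v$ is integrable. If $v_0$ is the maximizer, then $\operatorname{Var}y_{v_0}\le CN^{2/3}$.*

### B. The interpolating system

Give each leaf an independent uniform configuration $\sigma^v\in\{\pm1\}^N$, regarded as a mark of level $r$. Since $\mu_r=\beta$, maximizing over the last level performs the thermal average. This is why the estimates below are uniform in $\beta$.

We use three kinds of clauses:

- an *inner* clause has $K$ arguments $\sigma^v_i$, with uniform indices $i$;
- a *mixed* clause has one such argument and $K-1$ fresh cavity spins;
- an *outer* clause has $K$ fresh cavity spins.

For $0\le s\le\alpha N$, take a Poisson number of inner clauses with mean $\alpha N-s$, and a Poisson number of mixed clauses with mean $Ks$. Let $g\ge0$ be a smooth potential with $|g'|\le\lambda$ and $|g''|\le\lambda^2$, where $\lambda\le1/4$. The *score* of a leaf is
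$$\mathcal E_v=U_v-g(y_v)+\sum_ih_i\sigma_i^v-\sum_aW_a\chi_a(v).$$
Let $I_{\rm in}$, $I_{\rm mix}$ and $I_{\rm out}$ be the mean changes of $\max\mathcal E$ when one more clause of the given kind is added.

The sets $A_t=\{v:\mathcal E_v\ge\max\mathcal E-t\}$ are finite. A new clause changes the maximum by
$$-\int_0^W1\{\chi(v)=1\text{ for all }v\in A_t\}\,dt .$$
Condition on the system and on $W$. Suppose the new clause has $n$ arguments of the form $\sigma^v_i$ and $K-n$ cavity spins. The probability that $\chi=1$ on a finite set $A$ of leaves is
$$\int q^n\bar q^{\,K-n}\,d\Pi,\qquad q(\phi)=\frac1N\sum_i\phi\big((\sigma_i^v)_{v\in A}\big),\qquad\bar q(\phi)=\mathbb E_S\,\phi\big((S(v))_{v\in A}\big).$$
Here $\Pi$ is a positive measure of mass at most one on functions $\phi:\{\pm1\}^A\to[-1,1]$, and it does not depend on $n$:

- in type (I), it gives mass $2^{-|A|}\mathbb E[\varepsilon^{|B|}|W]$ to $\phi(\tau)=\prod_{v\in B}\tau_v$, for each $B\subset A$;
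- in type (II), it is the unit mass at $\phi(\tau)=\mathbb P(\varepsilon_1=\tau_v\text{ for all }v\in A)$.

Note that $\bar q$ depends only on the genealogy of $A$.

Write $\langle\cdot\rangle=\int_0^Wdt\int\cdot\;d\Pi$, with $A=A_t$. The interpolation remainder is
$$D:=KI_{\rm mix}-I_{\rm in}-(K-1)I_{\rm out}=\mathbb E\big\langle q^K-Kq\bar q^{\,K-1}+(K-1)\bar q^{\,K}\big\rangle\ \ge\ \tfrac14\,\mathbb E\big\langle(q^K-\bar q^{\,K})^2\big\rangle.\tag{5}$$
To check the inequality, put $a=|q|^{K/2}$ and $b=|\bar q|^{K/2}$. The arithmetic–geometric mean inequality gives $K|q||\bar q|^{K-1}\le2ab+(K-2)b^2$. So the integrand is at least $(a-b)^2\ge(a^2-b^2)^2/4$.

### C. Response to one clause

Call a node of depth $k$ a *cluster*. Its score is the largest score of a leaf below it. The coordinate $y$ is constant on the leaves of a cluster.

Let $\psi$ be smooth with $|\psi|,|\psi'|,|\psi''|\le1$. Write $\mathbb E_\epsilon$ for expectation in the system with scores $\mathcal E_v+\epsilon\psi(y_v)$.

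**Lemma 7.**

*(a) The best cluster is almost surely unique, also after clauses of any kind are added. The probability that another cluster has a score within $t$ of it is at most $Ct$.*

*(b) Let $\Phi$ be a bounded function of the leaves with score within $w$ of the maximum, that is, of their scores, configurations and genealogy. Then*
$$\limsup_{\epsilon\to0}\frac{|\mathbb E_\epsilon\Phi-\mathbb E_0\Phi|}{|\epsilon|}\le Ce^{Cw}\,(\mathbb E_0\Phi^2)^{1/2}.$$

*Proof.* Put $\mu=\mu_k\le C$. Condition on the quenched data and on all heights and marks of depth less than $k$. Describe a cluster by its parent $a$, its decoration $\tau$ (its own marks and everything below it), and its score $e$. If its height is $\zeta$, then
$$e=\zeta-g(y_a+\zeta)+\epsilon\psi(y_a+\zeta)+e_0(a,\tau),$$
where $y_a$ is the sum of the band heights of its strict ancestors. The scores of its leaves relative to $e$ depend only on $(a,\tau)$.

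For $|\epsilon|\le1/4$ we have $de/d\zeta\in[1/2,3/2]$. So the triples $(a,\tau,e)$ form a Poisson process with density $\rho_\epsilon=\mu e^{-\mu\zeta}\,d\zeta/de$, relative to a measure that does not depend on $\epsilon$. At fixed $(a,\tau,e)$ we have $|\partial_\epsilon\zeta|\le2$. The bounds on $g$ and $\psi$ then give $|\partial_\epsilon\log\rho_\epsilon|\le C$.

Let $\Lambda(x)$ be the $\rho_0$-mass of $\{e>x\}$. It is finite by Lemma 6(b). It is the integral over $(a,\tau)$ of $e^{-\mu\zeta}$ evaluated at $e=x$, so it is continuous and
$$\Lambda(x-t)\le e^{2\mu t}\Lambda(x).$$
If $e_*$ is the best score, $\Lambda(e_*)$ is a standard exponential variable. Given $e_*$, the other clusters form the Poisson process restricted to $\{e<e_*\}$. The mean number of them within $t$ of $e_*$ is therefore at most $e^{2\mu t}-1$. This proves (a).

For (b), consider the finite configuration of the $n$ clusters with $e\ge e_*-w$. The likelihood ratio of its laws at $\epsilon$ and at $0$ is
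$$\mathcal L_\epsilon=\prod_{\text{these clusters}}\frac{\rho_\epsilon}{\rho_0}\ \cdot\ \exp\Big(-\int_{e\ge e_*-w}(\rho_\epsilon-\rho_0)\Big).$$
Hence $|\log\mathcal L_\epsilon|\le C|\epsilon|Z$, where $Z=n+\Lambda(e_*-w)$. The variable $Z$ is stochastically dominated by $1+\mathrm{Poisson}(\Xi)+\Xi$, with $\Xi$ exponential of mean $e^{2\mu w}$. This bound is uniform in the conditioning and has a finite exponential moment of some positive order. Thus
$$\limsup_{\epsilon\to0}\|\mathcal L_\epsilon-1\|_2/|\epsilon|\le C\|Z\|_2\le Ce^{2\mu w}.$$
Since $\mathbb E_\epsilon\Phi-\mathbb E_0\Phi=\mathbb E_0[\Phi(\mathcal L_\epsilon-1)]$, the Cauchy–Schwarz inequality gives (b). ∎

Let $y^*$ be the value of $y$ on the best cluster. The second inequality below is the central step: it says that $y^*$ cannot be localized unless the remainder is large.

**Lemma 8.** *For every $s$,*
$$I_{\rm out}\ge\mathbb EY_0+\kappa\,\mathbb Eg'(y^*)-C\lambda^2.\tag{6}$$
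*For $s\le\alpha N/2$,*
$$\kappa\,\mathbb E\psi'(y^*)\le C\big(\sqrt D+N^{-1/2}+\lambda+\|\psi''\|_\infty\big).\tag{7}$$

*Proof.* Add an outer clause and apply Lemma 6(a) to its term $Y$. In law, the new scores and coordinates are
$$Y_0+\mathcal E_v+g(y_v)-g(y_v-\xi_v)\qquad\text{and}\qquad y_v-\xi_v .$$
Here $\xi_v=Y_k(v)-Y_j(v)$ is generated under $\mathbb Q$, independently of the system. It is constant on clusters, with $\mathbb E\xi_v=\kappa$ and $|\xi_v|\le W$. Evaluating the new scores at a maximizer of $\mathcal E$ and using Taylor's formula gives (6).

Let $\delta_{\rm in}$ and $\delta_{\rm out}$ be the changes of $\mathbb E\psi(y^*)$ caused by one more inner or outer clause. In the representation above, scores move by at most $\lambda W$ apart from the common shift $Y_0$. By Lemma 7(a), the best cluster changes with probability at most $C\lambda$. Therefore
$$|\delta_{\rm out}+\kappa\,\mathbb E\psi'(y^*)|\le C(\lambda+\|\psi''\|_\infty).\tag{8}$$

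The number $n$ of inner clauses is Poisson with mean $\bar n\ge\alpha N/2$. Adding one clause size-biases it, so
$$|\delta_{\rm in}|=\big|\mathbb E[(n/\bar n-1)\,\psi(y^*)]\big|\le\bar n^{-1/2}.\tag{9}$$

Finally we compare the two kinds of clause, conditionally on the weight $W=w$ of the new clause. In the system perturbed by $\epsilon\psi$, the mean maximum after an inner clause minus the mean maximum after an outer clause equals $\mathbb E_\epsilon\Phi$, where
$$\Phi=-\langle q^K-\bar q^{\,K}\rangle .$$
This function satisfies the hypothesis of Lemma 7(b), and $\Phi^2\le w\langle(q^K-\bar q^{\,K})^2\rangle$.

Each maximum is $1$-Lipschitz in $\epsilon$. Its derivative at $\epsilon=0$ is almost surely the value of $\psi(y)$ on the best cluster. So $\partial_\epsilon\mathbb E_\epsilon\Phi|_{\epsilon=0}$ is the conditional value of $\delta_{\rm in}-\delta_{\rm out}$. Apply Lemma 7(b), average over $W$ with the Cauchy–Schwarz inequality, and use (5):
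$$|\delta_{\rm in}-\delta_{\rm out}|\le C\,(\mathbb E\,We^{CW})^{1/2}\sqrt D .\tag{10}$$
Equations (8)–(10) give (7). ∎

### D. Proof of Theorem 1

Let $G(x)=\sqrt{1+x^2}-1$ and $s_0=N^{2/3}$. For a constant $\theta\in(0,1/2)$ to be chosen, use at time $s$ the potential
$$g_s(y)=G(x_s(y)),\qquad x_s(y)=\lambda_s\big(y-\mathbb Ey_{v_0}+(K-1)\kappa s\big),\qquad\lambda_s=\frac{\theta^2}{\sqrt{s+s_0}} .$$
Its centre follows the drift, and its width grows diffusively. Put
$$\Psi(s)=\mathbb E\max\mathcal E-\mathbb E\max U .$$

*Endpoints.* At $s=0$, apply Lemma 6(a) to $V=-\mathcal H(\sigma^v)$, for which $\mathbb EV_0=F_N$. Only the heights of level $r>k$ are shifted, so $y$ is unchanged. Evaluate the score at the maximizer of $U+V$ and use $G(x)\le|x|$. By Lemma 6(b),
$$\Psi(0)\ge F_N-\lambda_0(\operatorname{Var}y_{v_0})^{1/2}\ge F_N-C.\tag{11}$$
At $s=\alpha N$ there are no inner clauses. Each site has an independent Poisson number of mixed clauses, with mean $z$, and the recursion (2) is additive over the sites. Since $g\ge0$,
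$$\Psi(\alpha N)\le N\,\mathbb EX_0 .\tag{12}$$

*The derivative.* Differentiating the Poisson weights and the potential gives
$$\Psi'(s)=KI_{\rm mix}-I_{\rm in}-\mathbb E\,\partial_sg_s(y^*).$$
To justify this, compare the best leaf with $v_0$. This shows that $g_s(y^*)\le g_s(y_{v_0})+\sum_aW_a+2\sum_i|h_i|$. At fixed $N$, this gives an integrable bound on $|\partial_sg_s(y^*)|$ that is uniform in $s$ for fixed clauses. Uniqueness of the best cluster and dominated convergence then give the formula.

Write $x^*=x_s(y^*)$. We have $\partial_sg_s=(K-1)\kappa g_s'-x_sG'(x_s)/(2(s+s_0))$. By (5) and (6), the terms containing $g_s'$ cancel, and
$$\Psi'(s)\ge(K-1)\,\mathbb EY_0+D+\frac{\mathbb E[x^*G'(x^*)]}{2(s+s_0)}-\frac{C\theta^4}{s+s_0}.\tag{13}$$
The two middle terms are nonnegative. For $s\le\alpha N/2$, one of them is large:

- Suppose $\mathbb P(|x^*|>\theta)\ge1/2$. Then $\mathbb E[x^*G'(x^*)]\ge\theta^2/4$.
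- Otherwise, apply (7) to $\psi(y)=\tanh(x_s(y)/\theta)$, and put $\nu=\lambda_s/\theta$. We have $\mathbb E\psi'(y^*)\ge\nu/5$ and $\|\psi''\|_\infty\le\nu^2\le\theta\nu$. Hence $\kappa\nu/5\le C(\sqrt D+N^{-1/2}+2\theta\nu)$. For small $\theta$ this gives $D\ge c\theta^2/(s+s_0)-1/N$.

The constants here and in (13) do not depend on $\theta$. The gain is of order $\theta^2$ and the loss is of order $\theta^4$. Fixing $\theta$ small enough, we obtain
$$\Psi'(s)\ge(K-1)\,\mathbb EY_0+\frac c{s+s_0}-\frac1N\qquad\text{for }s\le\alpha N/2 .$$
For $s\ge\alpha N/2$, eq. (13) gives $\Psi'(s)\ge(K-1)\mathbb EY_0-C/N$. Integrating and using (11) and (12), we find
$$F_N\le N\mathcal P(\pi)-\frac c3\log N+C .$$
By Proposition 5, $N\mathcal P(\pi)\le Np+C$. This proves Theorem 1. ∎

## V. The zero field case

To prove Theorem 2, we show that an RS minimizer with nonzero cavity biases can always be improved by one breaking step.

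Let $L(x)=\beta^{-1}\log\cosh\beta x$, with $L(x)=|x|$ at $\beta=\infty$. Define
$$a\star b=\tfrac12[L(a+b)-L(a-b)].$$
For finite $\beta$ this operation multiplies the values $\tanh\beta a$ and $\tanh\beta b$. For $\beta=\infty$ it is $\operatorname{sgn}(ab)\min(|a|,|b|)$. It is associative, extends continuously to infinite arguments, and satisfies
$$L(a+b)-L(a)-L(b)=a\star b-L(a\star b).\tag{14}$$

For independent cavity fields of law $P$, put $u=J\star x_2\star\dots\star x_K$ and $w=x_1\star u$. With $u_a$ independent copies of $u$, the RS functional is
$$\mathcal B(P)=p_{\rm para}+\mathbb E\Big[L\Big(\sum_{a\le d}u_a\Big)-\sum_{a\le d}L(u_a)\Big]-(K-1)\alpha\,\Gamma(P,\dots,P).$$
Here $\Gamma(P_1,\dots,P_K)=\mathbb E[w-L(w)]$, with $x_i$ of law $P_i$. For finite $\beta$,
$$\Gamma=-\frac1\beta\sum_{n\ge1}\frac{\mathbb E(-\tanh\beta J)^n}{n}\prod_{i=1}^K\int\tanh^n\beta x\;dP_i ,\tag{15}$$
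and all the moments $\mathbb E(-\tanh\beta J)^n$ are nonnegative. For $\beta=\infty$ and symmetric laws,
$$\Gamma=-\int_0^\infty\mathbb P(|J|>t)\prod_{i=1}^KP_i(|x|>t)\,dt.\tag{16}$$
The functional $\mathcal B$ is continuous on the compact set of laws on $[-\infty,\infty]$, so it attains its infimum $p_{\rm RS}$. Also $p\le p_{\rm RS}\le\mathcal B(\delta_0)=p_{\rm para}$.

**There is a symmetric minimizer.** Symmetrizing $P$ removes the odd terms of (15). Since $K$ is even, this does not increase $-\Gamma(P,\dots,P)$, and the same holds at $\beta=\infty$ by taking a limit. The law of $|u|$ is unchanged. Moreover,
$$L(x)=\int_0^\infty\frac{1-\cos tx}{\beta t\sinh(\pi t/2\beta)}\,dt,\qquad\mathbb E\cos\Big(t\sum_au_a\Big)\le e^{z(\mathbb E\cos tu-1)},$$
where the denominator is $\pi t^2/2$ at $\beta=\infty$. The inequality is an equality for symmetric $P$. So symmetrizing does not increase $\mathbb EL(\sum_au_a)$ either. Fix a symmetric minimizer $P$.

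**Stationarity.** Let $P'$ be the law of $\sum_{a\le d}u_a$. By (14) and differentiation of the Poisson average, the derivative of $\mathcal B$ at $P$ in the direction $P'-P$ is
$$z(K-1)\,\Gamma(P'-P,\,P'-P,\,P,\dots,P).$$
It is nonnegative by minimality. In (15) or (16) each contribution to it is nonpositive, so all of them vanish (for almost every $t$ in (16)). Comparing moments in the first case and tails in the second, we conclude that
$$x'\star u\ \text{ has the same law as }w\qquad\text{when }x'\sim P'\text{ is independent of }u.\tag{17}$$

**One breaking step.** Assume $p\neq p_{\rm para}$. If $p_{\rm RS}=p_{\rm para}$, then $p<p_{\rm RS}$ and we are done. Otherwise $u\ne0$ with positive probability.

Take the scheme with $r=2$ in which the cavity field has law $P$, its modulus is quenched, and its sign is drawn at level $1$ with a small exponent $\mu$. Given $\mathcal F_0$, the site term $X_1$ is a constant plus
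$$\varphi(\tau)=L\Big(\sum_a\tau_a|u_a|\Big),$$
where the $\tau_a$ are independent uniform signs. The clause term $Y_1$ has conditional variance $w^2$.

Let $\hat\varphi(A)$ be the Fourier–Walsh coefficients of $\varphi$. The formula for the total influence, the Poisson size-bias identity and (17) give
$$\mathbb E\sum_A|A|\,\hat\varphi(A)^2=\mathbb E\sum_a\Big(u_a\star\sum_{a'\ne a}u_{a'}\Big)^2=z\,\mathbb Ew^2 .$$
Expanding (2) in $\mu$, we get
$$\mathcal P=p_{\rm RS}+\frac\mu2\,\mathbb E\sum_{A\ne\emptyset}\Big(1-\frac{K-1}K|A|\Big)\hat\varphi(A)^2+O(\mu^2).\tag{18}$$
The function $\varphi$ is even, so only even $|A|$ occur. Every term in the sum is then nonpositive, and the factor in brackets is negative for $|A|\ge4$.

Let $t>0$ belong to the support of $|u|$. When $d=4$ and all $|u_a|=t$, the coefficient of $A=\{1,2,3,4\}$ is $[L(4t)-4L(2t)]/8<0$. By continuity, this coefficient is nonzero with positive probability. Hence $p\le\mathcal P<p_{\rm RS}$ for small $\mu$.

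At $\beta=\infty$, the quantity $\mathcal P$ in (18) is the limit of the finite $\beta$ functionals with the same $P$ and $\mu$. So it still bounds $p$ from above.

**The threshold for $K=2$.** As in [3], we perturb the paramagnetic solution. Take $P_\epsilon=(1-\epsilon)\delta_0+\frac\epsilon2(\delta_x+\delta_{-x})$. With $J'$ an independent copy of $J$, eq. (14) gives
$$\mathcal B(P_\epsilon)-p_{\rm para}=\frac{z\epsilon^2}2\Big[\mathbb EL(J\star x\star x)-z\,\mathbb EL(J\star J'\star x\star x)\Big]+O(\epsilon^3).$$
As $x\downarrow0$, the ratio of the second term in the bracket to the first tends to $z\,\mathbb E\tanh^2\beta J$, also at $\beta=\infty$. If this limit exceeds one, then $p\le p_{\rm RS}<p_{\rm para}$. This completes the proof of Theorem 2. ∎

## VI. Summary and Conclusions

For the models of Section II, an error in the RS formula forces a finite size correction at least of order $\log N/N$, in any field and down to zero temperature. This proves, for these models, the breakdown of the $1/N$ expansion conjectured in [1]. Equivalently, a correction of order $o(\log N/N)$, even along a subsequence, certifies that the RS free energy is exact. For the zero field Viana–Bray model with bounded couplings and for Max-Cut, $\Delta_N$ is bounded on one side of the transition and diverges on the other.

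We have not proved an upper bound on $\Delta_N$ in the glassy phase, and our constant $c$ is not sharp. For pair interactions the true growth is probably a power of $N$. We have not treated the critical line, nor proved eq. (1) in the RS phase with a field. Ferromagnetic couplings and odd $K$ are outside the class considered, because we rely on (3) and on the positivity in (5).

## Appendix A: Proof of Lemma 4

Divide $I$ into $n$ open intervals of equal length, and let $I'$ be one of them. Draw $T^*$ uniformly in $I'$. Move each $T_l\in I'$ to the upper endpoint if $T_l>T^*$, and to the lower endpoint otherwise. The new sequence $T'$ is still monotone, and $T_l'$ has mean $T_l$.

Let $V$ be $X$ or $Y$, and work conditionally on $\mathcal F_0$. For a law $\mathbb Q'$ of the remaining variables, let $H_l(\mathbb Q'|\mathbb Q)$ be the $\mathbb Q'$-average of the relative entropy of the kernels at level $l$. Since $V=V_0+\sum_lT_l\ell_l$,
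$$\mathbb E_{\mathbb Q'}V-\sum_lT_l'H_l(\mathbb Q'|\mathbb P)=V_0+\mathbb E_{\mathbb Q'}R-\sum_lT_l'H_l(\mathbb Q'|\mathbb Q),\qquad R=\sum_l(T_l-T_l')\,\ell_l .$$
By the Gibbs variational principle, the supremum of the left side over $\mathbb Q'$ is the value $V_0'$ of the recursion for $T'$. Up to the last level that is moved, we have $T_l'\ge\eta$. Taking $\mathbb Q'=\mathbb Q$ for the lower bound, and using the variational principle again for the upper bound, we get
$$\mathbb E_{\mathbb Q}R\le V_0'-V_0\le\eta\log\mathbb E_{\mathbb Q}e^{R/\eta}.\tag{A1}$$
The term $\mathbb E_{\mathbb Q}R$ averages to zero over $T^*$. So on average $\mathbb EY_0$ does not decrease, and it remains to bound the increase of $\mathbb EX_0$.

Take $V=X$. Let $\Sigma_l$ be the partial sums of the $\ell$'s over the levels with $T_l\in I'$, and let $\Sigma$ be the full sum. By (4), $|\Sigma_l|\le t:=b/\eta$. On these levels the sequence $T_l-T'_l$ is bounded by $\eta/n$ and has total variation at most $2\eta/n$. Summation by parts gives
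$$|R|\le\frac{3\eta}n\max_l|\Sigma_l| .$$
The sequence $e^{-\Sigma_l}$ is a $\mathbb Q$-martingale of mean one. By Doob's inequality,
$$\mathbb E_{\mathbb Q}\max_l\Sigma_l^2\le4e^{2t}\,\mathbb E_{\mathbb Q}(e^{-\Sigma}-1)^2\le8e^{5t}\,\mathbb E_{\mathbb Q}(e^{-\Sigma}-1+\Sigma)=8e^{5t}\,\mathbb E_{\mathbb Q}\Sigma .$$
Since $|R|/\eta\le3t$, eq. (A1) yields
$$X_0'-X_0\le\mathbb E_{\mathbb Q}R+\frac{e^{3t}}{2\eta}\,\mathbb E_{\mathbb Q}R^2\le\mathbb E_{\mathbb Q}R+36\,n^{-2}e^{8t}\,\mathbb E_{\mathbb Q}\Sigma .$$

Every $\mathbb E_{\mathbb Q}\ell_l$ is nonnegative. By (4), the quantities $\mathbb E_{\mathbb Q}\Sigma$ for the $n$ choices of $I'$ therefore add up to at most $t$. Averaging over $\mathcal F_0$, over $T^*$ and over a uniform choice of $I'$, the increase of $\mathcal P$ is at most $36\,n^{-3}\,\mathbb E[te^{8t}]$. Some deterministic choice of $I'$ and $T^*$ does at least as well. ∎

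## Appendix B: Proof of Lemma 6

Suppose that the pairs $(\zeta,\tau)$ form a Poisson process of intensity $\mu e^{-\mu\zeta}d\zeta\otimes m(d\tau)$, and that $\int e^{\mu\phi}dm<\infty$. By the mapping theorem, the pairs $(\zeta+\phi(\tau),\tau)$ form a Poisson process of intensity
$$\mu e^{-\mu\zeta}d\zeta\otimes e^{\mu\phi(\tau)}m(d\tau).\tag{B1}$$
Applying this from the root downwards, with $\phi=V_l-V_{l-1}$, proves (a).

For (b), let $M_a$ be the largest sum of heights along a path from the node $a$ to a leaf, not counting the height of $a$ itself. Apply (B1) from the leaves upwards, with $\tau$ the subtree of a node and $\phi=M$. By induction, $e^{-\mu_{l+1}M_a}$ is an exponential variable for $a$ of depth $l<r$. The induction continues because $\mu_l<\mu_{l+1}$ makes $\mathbb Ee^{\mu_lM_a}$ finite. At each node, only finitely many children have $\zeta+M$ above a given value. This proves the first assertions.

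By (B1), the subtree of the best child of a node of depth $l-1$ has its law tilted by $e^{\mu_lM}$. It is also independent of the value of $M$ at the parent, so the tilts at earlier levels do not affect it. Consequently $\exp(-\mu_{l+1}M_{v_0|l})$ is a Gamma variable of shape $\varsigma=1-\mu_l/\mu_{l+1}$. The variance of its logarithm is $\sum_{n\ge0}(\varsigma+n)^{-2}\le3/\varsigma^2$. Hence
$$\operatorname{Var}M_{v_0|l}\le\frac3{(\mu_{l+1}-\mu_l)^2}\qquad(0\le l<r).$$
Since $y_{v_0}=M_{v_0|j}-M_{v_0|k}$, the two gaps of Proposition 5 give $\operatorname{Var}y_{v_0}\le CN^{2/3}$. ∎

## References

[1] U. Ferrari, C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, *Finite size corrections to disordered systems on Erdös-Rényi random graphs*, arXiv:1305.3187.

[2] A. Montanari and T. Rizzo, *How to compute loop corrections to Bethe approximation*, J. Stat. Mech. P10011 (2005).

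[3] F. Guerra and F. L. Toninelli, *The high temperature region of the Viana–Bray diluted spin glass model*, J. Stat. Phys. 115, 531 (2004).

[4] A. Coja-Oghlan, D. Kaaser, M. Rolvien, P. Zakharov and K. Zampetakis, *Fluctuations of the Ising free energy on Erdős–Rényi graphs*, arXiv:2601.08590.

[5] B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B 24, 2613 (1981).

[6] M. Campellone, G. Parisi and M. A. Virasoro, *Replica method and finite volume corrections*, J. Stat. Phys. 138, 29 (2010).

[7] J. Ding, A. Sly and N. Sun, *Maximum independent sets on random regular graphs*, Acta Math. 217, 263 (2016).

[8] S. Boettcher, *Numerical results for ground states of spin glasses on Bethe lattices*, Eur. Phys. J. B 31, 29 (2003).

[9] T. Aspelmeier, A. Billoire, E. Marinari and M. A. Moore, *Finite size corrections in the Sherrington–Kirkpatrick model*, arXiv:0711.3445.

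[10] S. Franz, G. Parisi and F. Ricci-Tersenghi, *Overlap locking and non-perturbative effects in spin glasses*, arXiv:2602.18399.

[11] P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.

[12] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. 233, 1 (2003).

[13] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, J. Stat. Phys. 111, 535 (2003).

[14] D. Panchenko and M. Talagrand, *Bounds for diluted mean-fields spin glass models*, Probab. Theory Relat. Fields 130, 319 (2004).

[15] D. Ruelle, Commun. Math. Phys. 108, 225 (1987); E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. 197, 247 (1998).

[16] M. Mézard and G. Parisi, *The Bethe lattice spin glass revisited*, Eur. Phys. J. B 20, 217 (2001).

[17] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (September 2026), github.com/openai/math.

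[18] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.

[19] M. Aizenman and P. Contucci, *On the stability of the quenched state in mean-field spin-glass models*, J. Stat. Phys. 92, 765 (1998).
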